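# Empirical likelihood intervals for any function of any number of means: average coverage with no condition on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood interval for a real function of a mean vector, calibrated by $\chi^2_{(1)}$, is shown to have asymptotic average coverage at least equal to its nominal level. This holds uniformly over all Borel functions and all dimensions $p$. In particular $p$ may exceed the sample size $n$ by any amount, although the region for the mean itself then typically has coverage zero. The observations are i.i.d. from a location family whose linear combinations have bounded kurtosis. The average is over the mean, under any prior whose standardized Fisher information has trace $o(n)$. The guarantee can fail when that trace is of order $n$, and it does not hold at every individual mean.

The main tool is an invariance principle. Under the same conditions, at most values of the mean, any statistic of the sample mean has nearly the distribution it would have for normal data. This needs a small jitter or a Cramér condition, and the error does not depend on $p$.

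## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^p$ with mean $\mu$ and nonsingular covariance $\Sigma$. For $0<r<1$, the empirical likelihood region of Owen (1990) is

$$C_{r,n}=\Big\{\sum w_iX_i:\ w_i\ge0,\ \sum w_i=1,\ \prod nw_i\ge r\Big\}.$$

For a parameter $H(\mu)$, with $H:\mathbb R^p\to\mathbb R$, it gives the confidence limits

$$\underline H=\inf_{C_{r,n}}H,\qquad \overline H=\sup_{C_{r,n}}H.$$

When $H$ is continuous, $[\underline H,\overline H]$ is the image of $C_{r,n}$. Put $z=(-2\log r)^{1/2}$, let $\Phi$ be the standard normal distribution function, and let $\bar\Phi=1-\Phi$. Each limit has nominal error probability $\bar\Phi(z)$.

Owen asked for which parameters this construction works, and justified it for fixed $p$ and $H$ with a nonzero derivative. Both restrictions look essential. Without a derivative there is no linear problem to reduce to. When $p\ge n$ and the data have a density, $\mu$ is almost surely outside the convex hull of the sample, so no reweighting has the right mean. We show that both restrictions can be dropped if coverage is averaged over $\mu$.

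Write $X_i=\mu+\Sigma^{1/2}\xi_i$, where neither $\Sigma$ nor the law of $\xi_i$ depends on $\mu$. Neither is known to the statistician. Assume

$$E\xi=0,\qquad E\xi\xi'=I,\qquad E(v'\xi)^4\le K|v|^4\quad\text{for all }v. \tag{1.1}$$

Let $\pi$ be a probability density whose square root has a weak gradient in $L^2$, and put

$$\mathcal I=4\int\nabla\sqrt\pi\,(\nabla\sqrt\pi)',\qquad J=\frac{\operatorname{tr}(\Sigma\mathcal I)}{n}.$$

The prior $\pi$ serves only to evaluate the interval. It plays no part in its construction.

**Theorem 1.** *Given $r\in(0,1)$, $K<\infty$ and $\varepsilon>0$, there are $n_0$ and $J_0>0$, depending on nothing else, with the following property. If (1.1) holds, $n\ge n_0$ and $J\le J_0$, then for every $p$ and every Borel $H:\mathbb R^p\to\mathbb R$,*

$$\int P_\mu\big(H(\mu)>\overline H\big)\,\pi(\mu)\,d\mu\le\bar\Phi(z)+\varepsilon .$$

*The same bound holds for the event $H(\mu)<\underline H$. Hence*

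$$\int P_\mu\big(\underline H\le H(\mu)\le\overline H\big)\,\pi(\mu)\,d\mu\ \ge\ P\big(\chi^2_{(1)}\le-2\log r\big)-2\varepsilon .$$

The events here are universally measurable, since $\{\overline H>c\}$ is a projection of a Borel set. Linear functions attain the bound in the limit, so on average they are the least favorable parameters.

The proof cannot pass through a normal approximation to the vector $\bar X$, because (1.1) gives none when $p$ is large. We approximate the law of a scalar statistic instead. Let $d_K$ be the Kolmogorov distance between the laws of two real random variables, and let $Z_n\sim N(0,\Sigma/n)$ be independent of the data.

**Theorem 2.** *Assume (1.1). The following bounds hold for every $p$ and every Borel $H:\mathbb R^p\to\mathbb R$.*

(a) *For $0<s\le1$, with $C$ depending only on $K$,*

$$\int d_K\Big(H(\bar X+sZ_n),\,H\big(\mu+\sqrt{1+s^2}\,Z_n\big)\Big)\pi(\mu)\,d\mu\le Cs^{-13/6}n^{-1/12}+3\sqrt J.$$

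(b) *Suppose that $|Ee^{i\omega'\xi}|\le\exp\{-c_0\min(|\omega|^2,1)\}$ for all $\omega$, where $c_0>0$. Then, with $\varepsilon_n\to0$ depending only on $K$ and $c_0$,*

$$\int d_K\big(H(\bar X),\,H(\mu+Z_n)\big)\pi(\mu)\,d\mu\le\varepsilon_n+2\sqrt J.$$

(c) *Let $T_i$ be bounded i.i.d. variables, independent of the data, with mean 0, variance 1 and a nonzero absolutely continuous component. Then*

$$\int E_\mu\, d_K\Big(H\big(\mu+n^{-1}\textstyle\sum T_i(X_i-\bar X)\big),\,H(\mu+Z_n)\Big)\pi(\mu)\,d\mu\le\varepsilon_n+2\sqrt J,$$

*where the first law is conditional on the data, and $\varepsilon_n\to0$ depends only on $K$ and the law of $T_1$.*

Theorem 1 is an inequality for an average. Coverage at a particular $\mu$ can be low, and the interval can be conservative. We give no rate in Theorem 1, and we do not address the computation of the limits.

Section 2 contains two estimates that do not involve the dimension. Section 3 uses them to prove Theorem 2. Section 4 proves Theorem 1 by applying Gaussian isoperimetry twice, once in the parameter space and once in the space of weights. Section 5 shows what cannot be improved.

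**1.1. Example.** Let $H(\mu)$ be the number of positive coordinates of $\mu$, and let $\Sigma$ be any nonsingular correlation matrix. For the prior $N(0,\nu^2I)$ we have $J=p/(n\nu^2)$.

Take $p=n^2$ and $\nu^2=n^{3/2}$, so that $J=n^{-1/2}$. The expected number of coordinates within one standard error of zero is of order $n^{3/4}$. Thus many signs are in doubt, the gradient of $H$ vanishes wherever it exists, and the sample covariance matrix is singular. Under (1.1), the range of $H$ over the weights with $-2\sum\log nw_i\le3.85$ still has limiting average coverage of at least 95%.

**1.2. Related literature.** The chi-squared calibration is due to Owen (1988, 1990). DiCiccio, Hall and Romano (1991) refined it for smooth functions of means. Bertail (2006) and Duchi, Glynn and Namkoong (2021) treat Hadamard differentiable functionals. Namkoong (2026) treats directionally differentiable functions of a mean of fixed dimension. He shows that the usual cutoff can undercover at a kink, and recalibrates it by a bootstrap.

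Growing dimension is studied by Hjort, McKeague and Van Keilegom (2009) and Chen, Peng and Qin (2009). Shen and Xu (2026) reach $p=o\{(n/\log n)^{2/3}\}$ for the full parameter under sub-Gaussian tails. Tsao (2004) quantifies the convex hull obstruction. For $p>n$, Lahiri and Mukhopadhyay (2012) and Chang, Tang and Wu (2018) add penalties to the likelihood. These results concern individual parameter values, so Theorem 1 does not contain them. I know of no earlier coverage guarantee for the unmodified method that restricts neither the function nor the dimension.

Existing high dimensional normal approximations restrict the sets or functions considered, the dimension, or both. See Bentkus (2003) for convex sets, Chatterjee (2006) for smooth functions, Chernozhukov, Chetverikov and Kato (2017) for rectangles, and Zhai (2018) for Wasserstein distance. Theorem 2 replaces these restrictions by an average over location. Coverage averaged against smooth priors was studied by Woodroofe (1986). Fraser (2011) discusses how curvature separates confidence from posterior probability.

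The proofs use Lindeberg's replacement method, the inequality of Efron and Stein (1981), and the Gaussian isoperimetric inequality of Borell (1975) and Sudakov and Tsirelson (1978). Lemma 1 combines a Gaussian form of the level-one inequality [see Talagrand (1996)] with the idea behind the integral of Young (1936). Lemma 6 uses correlated sampling, as in Kleinberg and Tardos (2002).

## 2. Two estimates on a torus

We first replace the prior by the uniform law on $\mathbb T=\mathbb R^p/\ell\mathbb Z^p$, where $\ell>0$. Functions on $\mathbb T$ are regarded as periodic functions on $\mathbb R^p$, and $dx$ has total mass 1. The symbols $Z,Z_0,Z_1,Z_2$ denote independent standard normal vectors.

Let $\Theta$ be uniform on $\mathbb T$ and independent of all other variables. We use the following *shift property* throughout: if the vector $R$ is a function of the other variables, then $\Theta+R$ is again uniform and independent of them.

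Constants $C$ depend only on $K$ and, where it appears, the law of $T_1$. Terms $o(1)$ are uniform in $p$, $\ell$, $H$ and the law of $\xi$, subject to the stated assumptions. Since no bound depends on $\ell$, we may rescale the argument of $H$ freely.

On the torus we may assume that the level sets of $H$ are null. Indeed, let $D$ be the distribution function of $H(\Theta)$, take the first coordinate $x_1$ in $[0,\ell)$, and put

$$H^*(x)=D(H(x)-)+\frac{x_1}{\ell}\{D(H(x))-D(H(x)-)\}.$$

Then $H^*$ has null level sets, and $H$ is almost everywhere a nondecreasing function of $H^*$. By the shift property, changes on a null set have no effect. So the conclusions of Lemmas 3, 5 and 8 for $H^*$ imply those for $H$.

The first lemma bounds how much a rank can reveal about a normal vector. For $f\in L^2(0,1)$ with integral zero, write $f=\sum_{k\ge1}f_k$ for the martingale differences along the partitions into intervals of length $2^{-k}$. Let $\|f_k\|$ denote the $L^2(0,1)$ norm.

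**Lemma 1.** (a) *For such $f$ and $g$, and nondecreasing $\varphi:(0,1)\to[0,1]$,*

$$\Big|\int_u^{u'}f\Big|\le2|u-u'|^{1/4}\sum_k2^{-k/4}\|f_k\|, \tag{2.1}$$

$$\Big|\int_0^1f_k(u)\int_0^{\varphi(u)}g\ du\Big|\le2^{-k/4}\|f_k\|\sum_l2^{-l/4}\|g_l\|. \tag{2.2}$$

(b) *Let $U$ be uniform on $(0,1)$, with any joint distribution with $Z$. Put $f^v(u)=E(v'Z\mid U=u)$. Then $\|f_k^v\|^2=v'M_kv$, where $M_k$ is positive semidefinite and $\operatorname{tr}M_k\le2k$.*

*Proof.* (a) The function $f_k$ integrates to zero over each dyadic interval of length $2^{1-k}$. Every point is within $2^{-k}$ of an endpoint of such an interval, so

$$\Big|\int_0^uf_k\Big|=\Big|\int_u^1f_k\Big|\le2^{-k/2}\|f_k\|.$$

Thus $|\int_u^{u'}f_k|\le\min(2\cdot2^{-k/2},|u-u'|^{1/2})\|f_k\|$, which gives (2.1).

Now integrate $f_k(u)g_l(u')$ over $\{u'<\varphi(u)\}$. Every section of this set is an interval with an endpoint at 0 or 1. The two orders of integration give the bounds $2^{-l/2}\|f_k\|\|g_l\|$ and $2^{-k/2}\|f_k\|\|g_l\|$. Their geometric mean, summed over $l$, gives (2.2).

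(b) Let $A$ be an event of probability $2^{-k}$ and $v$ a unit vector. Jensen's inequality gives $\exp\{tE(v'Z\mid A)\}\le2^ke^{t^2/2}$ for all $t$. Hence $|E(Z\mid A)|^2\le2k\log2$. The matrix $M_k$ is the second moment matrix of the $k$th martingale difference of $E(Z\mid U)$, so its trace obeys the same bound. □

Define

$$F_x(c)=P\{H(x+Z)\le c\},\qquad U_x=F_x(H(x+Z)).$$

Then $F_x$ is continuous and $U_x$ is uniform. Put

$$g_x^v(u)=E(v'Z\mid U_x=u),\qquad \Gamma_x(v)=\sum_k2^{-k/4}\|g^v_{x,k}\|.$$

With the gradient taken in $x$,

$$v'\nabla F_x(c)=E\big[v'Z\,1\{H(x+Z)\le c\}\big]=\int_0^{F_x(c)}g_x^v. \tag{2.3}$$

In particular $|\nabla F_x(c)|\le1$, and $|v'\nabla F_x(c)|\le2\Gamma_x(v)$ by (2.1).

Suppose that $ERR'\le a^2I$ and that $\zeta$ satisfies (1.1). Diagonalizing $M_k$ gives $ER'M_kR\le2ka^2$ and $\|\zeta'M_k\zeta\|_2\le2k\sqrt K$. Hence, for every $x$,

$$\|\Gamma_x(R)\|_2\le Ca,\qquad\|\Gamma_x(\zeta)\|_4\le C. \tag{2.4}$$

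The next lemma shows that a step $t\zeta$ acts as a small step whenever $t$ is small, even if its Euclidean length is enormous.

**Lemma 2.** (a) *If $ERR'\le a^2I$, then $E\|F_{\Theta+R}-F_\Theta\|_\infty\le Ca$.*

(b) *If $\zeta$ satisfies (1.1), then for all $t>0$,*

$$\Big\|\sup_c\big|\zeta'\nabla F_{\Theta+t\zeta}(c)-\zeta'\nabla F_\Theta(c)\big|\Big\|_2\le Ct^{1/5}.$$

*Proof.* (a) The distance is at most $2\int_0^1\Gamma_{\Theta+uR}(R)\,du$. Apply the shift property and (2.4).

(b) By (2.4) we may assume $t\le1$. Let $m=\lceil t^{-4/5}\rceil$. For $j\le m$, let $\chi_j$ be a $C^1$ function that decreases from 1 to 0 on $[(j-1)/m,j/m]$, is constant on either side, and has $|\chi_j'|\le2m$. Put

$$V_j(x)=E[Z\chi_j(U_x)].$$

Then $v'V_j(x)$ is a weighted average of $\int_0^ug_x^v$ over $u$ in the $j$th interval.

Write $Y=\Theta+t\zeta$ and $d=\|F_Y-F_\Theta\|_\infty$. For each $c$, choose the interval containing $F_\Theta(c)$. By (2.1) and (2.3), the supremum in (b) is at most

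$$\max_j|\zeta'(V_j(Y)-V_j(\Theta))|+2m^{-1/4}\Gamma_\Theta(\zeta)+2(m^{-1}+d)^{1/4}\Gamma_Y(\zeta). \tag{2.5}$$

By the shift property, (2.4), Hölder's inequality and part (a), the last two terms have $L^2$ norm at most $C(m^{-1}+t)^{1/4}$.

For the first term, write $V_j(x)=\int_{\mathbb R^p}(y-x)\chi_j(F_x(H(y)))\phi(y-x)\,dy$, where $\phi$ is the standard normal density. Differentiation gives

$$\nabla V_j(x)=E[(ZZ'-I)\chi_j(U_x)]+E\big[\chi_j'(U_x)\,Z\,\{(\nabla F_x)(H(x+Z))\}'\big].$$

The first matrix has Frobenius norm at most $\sqrt2$, because $\operatorname{var}(Z'AZ)\le2\|A\|_F^2$. Bessel's inequality gives $\|EZB'\|_F^2\le E|B|^2$ for any random vector $B$, so the second has Frobenius norm at most $2\sqrt m$.

Let $\hat V_j(\omega)$ be the Fourier coefficients of $V_j$. Parseval's identity and (1.1) give

$$
\begin{aligned}
E|\zeta'(V_j(Y)-V_j(\Theta))|^2&\le t^2\sum_\omega E\big[|\zeta'\hat V_j(\omega)|^2(\omega'\zeta)^2\big]\\
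&\le Kt^2\sum_\omega|\omega|^2|\hat V_j(\omega)|^2=Kt^2\int\|\nabla V_j\|_F^2\,dx\le Ct^2m .
\end{aligned}
$$

Summing over $j$ bounds the $L^2$ norm of the first term of (2.5) by $Ctm$. The choice of $m$ completes the proof. □

## 3. Proof of Theorem 2

**Lemma 3.** *Let $\zeta_i$ be i.i.d. and satisfy (1.1), and let $S=n^{-1/2}\sum\zeta_i$. For $a,s>0$,*

$$\int d_K\Big(H(x+aS+sZ),\,H\big(x+\sqrt{a^2+s^2}\,Z\big)\Big)dx\le C(a/s)^{13/6}n^{-1/12}.$$

*Proof.* Rescale so that $s=\sqrt2$. For a Borel function $G$ on $\mathbb T$, put

$$\kappa(y)=P\{H(\Theta+y+\sqrt2Z)\le G(\Theta)\}=\int EF_{x+y}(G(x+Z))\,dx.$$

The second form follows from the shift property. It suffices to show, uniformly in $G$, that

$$|E\kappa(aS)-E\kappa(aZ)|\le Ca^{13/6}n^{-1/12}. \tag{3.1}$$

For then we may let $G(x)$ be a measurably chosen rational that nearly maximizes, or nearly minimizes, the difference between the two distribution functions at $x$.

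Differentiate $\kappa$ once in direction $v$, take $x+y$ as the variable of integration, and differentiate again. The second derivative falls on the normal density, so

$$\partial_v^2\kappa(y)=-\int E\big[v'Z\ v'(\nabla F_{x+y})(G(x+Z))\big]dx.$$

Let $Q_x$ be the quantile function of $G(x+Z)$. The randomized probability integral transform gives a uniform $U$ with $G(x+Z)=Q_x(U)$ almost surely. With $f_x^v(u)=E(v'Z\mid U=u)$,

$$\partial_v^2\kappa(y)=-\int\sum_k\int_0^1f_{x,k}^v(u)\ v'(\nabla F_{x+y})(Q_x(u))\,du\,dx.$$

By (2.2) and (2.3), the $k$th inner integral is at most $2^{-k/4}\|f^v_{x,k}\|\Gamma_{x+y}(v)$ in absolute value. So when $y$ is replaced by $y+tv$, it changes by at most $\|f^v_{x,k}\|$ times the smaller of

$$\sup_c|v'\nabla F_{x+y+tv}(c)-v'\nabla F_{x+y}(c)|\quad\text{and}\quad2^{-k/4}\{\Gamma_{x+y+tv}(v)+\Gamma_{x+y}(v)\}.$$

Set $v=\zeta$ and apply the Cauchy–Schwarz inequality in $(x,\zeta)$. Lemmas 1(b) and 2(b), with (2.4), give for every fixed $y$

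$$E|\partial_\zeta^2\kappa(y+t\zeta)-\partial_\zeta^2\kappa(y)|\le C\sum_k\sqrt k\,\min(t^{1/5},2^{-k/4})\le Ct^{1/6}.$$

Taylor's formula now yields

$$\Big|E\kappa(y+t\zeta)-\kappa(y)-\tfrac12t^2\operatorname{tr}\nabla^2\kappa(y)\Big|\le Ct^{13/6}.$$

The same holds with $Z$ in place of $\zeta$. Take $t=a/\sqrt n$ and replace the $n$ summands by normal vectors one at a time. This proves (3.1). □

A reweighted mean lies in the affine span of the data, so we cannot add the smoothing term $sZ$ to it. The next lemma lets a small part of the sample take the place of that term.

**Lemma 4.** *Let the vectors $R$ and $h$ be conditionally independent given a $\sigma$-field $\mathcal G$, and let $(R,h,\mathcal G)$ be independent of $\Theta$ and the normal vectors. Suppose that $Ehh'\le s^2I$ and that*

$$E\big|E(e^{i\omega'h}\mid\mathcal G)-e^{-s^2|\omega|^2/2}\big|^2\le\delta^2\quad\text{for all }\omega. \tag{3.2}$$

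*Let $A_x$ and $B_x$ be the conditional distribution functions, given $\mathcal G$, of $H(x+R+h)$ and $H(x+R+sZ)$. Then*

$$E\int|A_\Theta-B_\Theta|\,dF_\Theta\le C\sqrt{s+\delta}.$$

*Proof.* We may assume $s+\delta\le1$. Put

$$c=H(\Theta+Z_0),\quad Y=\Theta+R,\quad h_1=h,\quad h_2=sZ,\quad Y_j=Y+h_j.$$

The quantity to be bounded is $E|A_\Theta(c)-B_\Theta(c)|$.

By the shift property, the distribution function of $c$ given $Y_j=y$ is $EF_{y-R-h_j}$. Let $\bar F_y$ be the average of these two functions. Given $Y_j$, the variable $\bar F_{Y_j}(c)$ then has density at most 2. Also $E\|\bar F_{Y_j}-\bar F_Y\|_\infty\le Cs$ by Lemma 2(a), because $\bar F$ is a fixed mixture of translates of $F$.

Put $\lambda(y)=\bar F_y(H(y))$. Fix an integer $m\ge1$, and let $k=\lfloor m\bar F_Y(c)\rfloor$. The events $\{H(Y_j)\le c\}$ and $\{\lambda(Y_j)\le k/m\}$ agree whenever

$$\|\bar F_{Y_j}-\bar F_Y\|_\infty\le1/m\quad\text{and}\quad|\lambda(Y_j)-\bar F_{Y_j}(c)|>2/m.$$

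So they disagree with probability at most $Csm+8/m$.

Let $e_i=1\{\lambda\le i/m\}$. Conditioning on $\Theta,Z_0,R$ and $\mathcal G$ fixes $Y$ and $k$, and leaves $h$ with its law given $\mathcal G$. Since $Y$ is uniform and independent of $\mathcal G$,

$$E|A_\Theta(c)-B_\Theta(c)|\le Csm+\frac{16}m+\sum_{i=0}^mE\int\big|E\{e_i(y+h)\mid\mathcal G\}-Ee_i(y+sZ)\big|\,dy.$$

Each term of the sum is at most $\delta$, by Parseval's identity and (3.2). Take $m=\lceil(s+\delta)^{-1/2}\rceil$. □

From now on, with $T_i$ as in Theorem 2(c),

$$S=n^{-1/2}\sum\xi_i,\qquad W=n^{-1/2}\sum T_i(\xi_i-\bar\xi).$$

**Lemma 5.** *Assume (1.1). Let $A_x$ be the conditional distribution function of $H(x+W)$ given $\xi_1,\dots,\xi_n$. Then $E\|A_\Theta-F_\Theta\|_\infty=o(1)$. Under the condition of Theorem 2(b), the same holds for the distribution function of $H(x+S)$.*

*Proof.* For distribution functions $A$ and $F$ with $F$ continuous, monotonicity gives $\|A-F\|_\infty^2\le2\int|A-F|\,dF$. So it suffices to bound the integral.

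Fix $s_0\in(0,1/2)$, and let $m=\lfloor s_0^2n\rfloor$ and $s^2=m/n$. Write $W=h+R$, where $h$ consists of the first $m$ terms. Let $\mathcal G$ be generated by the $\xi_i$. Then $h$ and $R$ are conditionally independent, and $Ehh'\le s^2I$.

We first check (3.2) with $\delta=o(1)$. Let $\omega=\rho v/s$ with $|v|=1$, and put $y_i=v'(\xi_i-\bar\xi)$. If $\varphi$ is the characteristic function of $T_1$, then

$$E(e^{i\omega'h}\mid\mathcal G)=\prod_{i\le m}\varphi(\rho y_i/\sqrt m).$$

By (1.1), $m^{-1}\sum y_i^2\to1$ in probability and $m^{-1}\sum y_i^4$ is bounded in probability, uniformly in $v$ and the law of $\xi$. The product therefore tends to $e^{-\rho^2/2}$ in probability, uniformly for bounded $\rho$.

For large $\rho$, the assumptions on $T_1$ give $|\varphi(u)|\le\exp\{-c_1\min(u^2,1)\}$ with $c_1>0$. By the Paley–Zygmund inequality, at least $m/(8K)$ of the $|y_i|$ exceed $1/2$ with probability $1-o(1)$. On that event the product has modulus at most $\exp\{-c_1\min(\rho^2/4,m)/(8K)\}$. Hence $\delta=o(1)$, and Lemma 4 gives

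$$E\int|A_\Theta-B_\Theta|\,dF_\Theta\le C\sqrt{s_0}+o(1). \tag{3.3}$$

We next compare $B_x$ with $F_x$. Let $F_x^s$ be the distribution function of $H(x+sZ)$. Put

$$\zeta_i=T_i\xi_i,\qquad R_0=n^{-1/2}\sum_{i>m}\zeta_i,\qquad B_x^0=E(F^s_{x+R_0}\mid\mathcal G).$$

The $\zeta_i$ satisfy (1.1) with constant $KET_1^4$. The second moment matrix of $R-R_0$ is at most $I/n$. Lemmas 2(a) and 3 therefore give

$$E\|B_\Theta-B_\Theta^0\|_\infty\le\frac C{s\sqrt n},\qquad\int\|EB_x^0-F_x\|_\infty\,dx=o(1). \tag{3.4}$$

For $i>m$ let $R_i=R_0-\zeta_i/\sqrt n$, and define $B_x^i$ as $B_x^0$ with $R_i$ in place of $R_0$. It does not depend on $\xi_i$. Since $ET_i=0$,

$$B_x^0-B_x^i=E\Big(F^s_{x+R_i+\zeta_i/\sqrt n}-F^s_{x+R_i}-n^{-1/2}\zeta_i'\nabla F^s_{x+R_i}\ \Big|\ \mathcal G\Big).$$

Rescale Lemma 2(b) and integrate it over $0<t<1/(s\sqrt n)$. This gives $E\|B_\Theta^0-B_\Theta^i\|_\infty^2\le C(s\sqrt n)^{-12/5}$. By the Efron–Stein inequality,

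$$\int\sup_c\operatorname{var}B_x^0(c)\,dx\le\sum_{i>m}E\|B_\Theta^0-B_\Theta^i\|_\infty^2\le Cs^{-12/5}n^{-1/5}. \tag{3.5}$$

Together, (3.3)–(3.5) give $E\int|A_\Theta-F_\Theta|\,dF_\Theta\le C\sqrt{s_0}+o(1)$, and $s_0$ is arbitrary.

For the last assertion, split $S=h+R$ in the same way and let $\mathcal G$ be trivial. The characteristic function of $h$ tends to $e^{-\rho^2/2}$ uniformly for bounded $\rho$, and has modulus at most $\exp\{-c_0\min(\rho^2,m)\}$. So (3.3) holds again, and Lemma 3 compares $B_x$ with $F_x$ directly. □

We now return to $\mathbb R^p$, using the coordinates $x\mapsto\sqrt n\,\Sigma^{-1/2}x$ and keeping the names $H$ and $\pi$. The mean becomes $\theta$, the sample mean becomes $\theta+S$, and the information matrix $\mathcal I_\theta$ of the prior has trace $J$.

Let $\Delta(v)$ be the total variation distance between $\pi$ and its translate by $v$. Then

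$$\Delta(v)\le\|\sqrt\pi(\cdot+v)-\sqrt\pi\|_2\le\tfrac12(v'\mathcal I_\theta v)^{1/2},$$

so that

$$E\Delta(R)\le\tfrac12a\sqrt J\quad\text{whenever }ERR'\le a^2I. \tag{3.6}$$

**Lemma 6.** *Let $H$ be Borel on $\mathbb R^p$ and let $\eta>0$. There are a torus, a random Borel function $\tilde H$ on it that is independent of $\Theta$, and a vector $\theta$ with density $\pi$, such that*

$$P\{\tilde H(\Theta+R)\ne H(\theta+R)\}\le a\sqrt J+\eta$$

*for every $R$ independent of $(\tilde H,\Theta,\theta)$ with $ERR'\le a^2I$ and $a\le2$.*

*Proof.* Choose a bounded, compactly supported density $\pi_0$ within $\eta/8$ of $\pi$ in total variation. Its shift distances satisfy $\Delta_0\le\Delta+\eta/4$. Take $\ell$ so large that $\pi_0$ vanishes outside $|x|<\ell/4$ and $64p/\ell^2\le\eta/4$. Write $[x]$ for the representative of $x\in\mathbb T$ in $[-\ell/2,\ell/2)^p$.

Let $Y_k$ be uniform on $\mathbb T$ and $V_k$ uniform on $(0,\sup\pi_0)$, all independent. Say that $k$ is accepted at $x$ if $V_k<\pi_0([x-Y_k])$, and let $k(x)$ be the first accepted index. Put

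$$\tilde H(x)=H([x-Y_{k(x)}]),\qquad\theta_0=[\Theta-Y_{k(\Theta)}],$$

with $\tilde H(x)=0$ if no index is accepted. This is rejection sampling, so $\theta_0$ has density $\pi_0$. Couple it to $\theta\sim\pi$ with $P(\theta\ne\theta_0)\le\eta/8$.

Let $|v|<\ell/4$. The first index accepted at either $\Theta$ or $\Theta+v$ is accepted at both with probability

$$\frac{1-\Delta_0(v)}{1+\Delta_0(v)}\ge1-2\Delta_0(v).$$

In that case $\tilde H(\Theta+v)=H(\theta_0+v)$. Finally $P(|R|\ge\ell/4)\le\eta/4$, and (3.6) completes the proof. □

*Proof of Theorem 2.* Take $(\tilde H,\Theta,\theta)$ independent of the $\xi_i$, the multipliers and the normal vectors. Apply Lemmas 3 and 5 conditionally on $\tilde H$.

The Kolmogorov distance between the conditional laws of $\tilde H(\Theta+R)$ and $H(\theta+R)$ is at most the conditional probability that they differ. Apply Lemma 6 to each of the two vectors being compared, with $a\le\sqrt2$ in (a) and $a=1$ in (b) and (c). Then let $\eta\to0$. □

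## 4. Proof of Theorem 1

The Gaussian isoperimetric inequality states that, in any dimension, a Borel set $A$ with $P(Z\in A)\ge\Phi(k)$ satisfies

$$P\{\operatorname{dist}(Z,A)<t\}\ge\Phi(k+t),\qquad t>0. \tag{4.1}$$

We will compare both $H(\theta)$ and $\overline H$ with a far upper quantile of $H$ under a small random perturbation. Lemmas 7 and 8 make the first comparison on the torus. Fix $0<\sigma<1$ and $b>0$, and put

$$\beta=\bar\Phi(b),\qquad\psi(x,c)=P\{H(x+\sigma Z)\ge c\}.$$

**Lemma 7.** *For $\tau>\sigma$,*

$$P\{\psi(\Theta,H(\Theta+\tau Z))<\beta\}\le\beta+\bar\Phi(\sigma b/\tau).$$

*Proof.* Let $\alpha_1^2=(\tau^2-\sigma^2)/2$ and $\alpha_2^2=(\tau^2+\sigma^2)/2$. By the shift property, $(\Theta,\Theta+\tau Z)$ has the law of $(\Theta+\alpha_1Z_1,\Theta+\alpha_2Z_2)$. Use the second pair and condition on $\Theta=x$.

For fixed $c$, put

$$q(c)=P\{H(x+\alpha_2Z)\ge c\}=E\psi(x+\alpha_1Z_1,c).$$

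Let $A=\{y:\psi(x+\alpha_1y,c)<\beta\}$ have normal measure $\Phi(k)$, and suppose this is positive. The Neyman–Pearson lemma for a normal shift gives

$$\psi(x+\alpha_1y,c)\le\Phi\{-b+\alpha_1\operatorname{dist}(y,A)/\sigma\}.$$

By (4.1), $\operatorname{dist}(Z_1,A)$ is stochastically at most $(N-k)_+$, where $N\sim N(0,1)$. Therefore

$$q(c)\le\beta+E\Phi\{-b+\alpha_1(N-k)/\sigma\}=\beta+\Phi\{-(\sigma b+\alpha_1k)/\alpha_2\}.$$

Solving for $k$ gives $P(Z_1\in A)\le f(q(c)-\beta)$, where

$$f(u)=\bar\Phi\{(\sigma b+\alpha_2\Phi^{-1}(u))/\alpha_1\}\ \text{ for }u>0,\qquad f(u)=1\ \text{ for }u\le0.$$

This bound is trivial when $A$ is null.

Now take $c=H(x+\alpha_2Z_2)$. It is independent of $Z_1$, and $q(c)$ is uniform. The required probability is thus at most

$$\beta+\int_0^1f=\beta+\bar\Phi\Big(\sigma b\big/\sqrt{\alpha_1^2+\alpha_2^2}\Big)=\beta+\bar\Phi(\sigma b/\tau).\qquad\square$$

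Let $W^*$ be formed like $W$, from the same $\xi_i$ and an independent copy of the multipliers. Define

$$\mathcal P_H(x)=P\{H(x+\sigma W^*)\ge H(x+\sigma W-S)\mid\xi,T\}.$$

**Lemma 8.** *Under (1.1), for fixed $\sigma$ and $b$,*

$$P\{\mathcal P_H(\Theta)<\beta/3\}\le\beta+\bar\Phi\big(\sigma b/\sqrt{1+\sigma^2}\big)+o(1).$$

*Proof.* Put $c=H(\Theta+\sigma W-S)$ and $\tau^2=1+\sigma^2$. By Lemma 5, rescaled, $|\mathcal P_H(\Theta)-\psi(\Theta,c)|\le\beta/3$ with probability $1-o(1)$. The dependence of $c$ on the data does no harm, because Lemma 5 is uniform in the level.

Write $\sigma W-S=\tau\tilde S+e$, where

$$\tilde S=n^{-1/2}\sum\frac{\sigma T_i-1}{\tau}\,\xi_i,\qquad e=-\sigma\bar TS.$$

The summands of $\tilde S$ satisfy (1.1) with a larger constant, and $Eee'=\sigma^2I/n$.

Fix $s>0$ and let $Y=\Theta+e-sZ$. Then $Y$ is uniform and independent of $(\tilde S,Z)$, and $c=H(Y+\tau\tilde S+sZ)$. By Lemma 2(a) and Markov's inequality,

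$$P\{|\psi(\Theta,c)-\psi(Y,c)|>\beta/3\}\le\frac{Cs}{\sigma\beta}+o(1).$$

Outside these two exceptional events, $\mathcal P_H(\Theta)<\beta/3$ implies $\psi(Y,c)<\beta$. Given $Y$, the latter says that $c$ lies in a half-line. So Lemma 3 allows us to replace $\tilde S$ by a normal vector at cost $o(1)$. Lemma 7 then bounds the probability by $\beta+\bar\Phi(\sigma b/\sqrt{\tau^2+s^2})$. Let $n\to\infty$ and then $s\to0$. □

*Proof of Theorem 1.* It suffices to treat the upper limit, since $H$ may be replaced by $-H$. Fix $0<a<a'<z$.

*Choice of multipliers.* Let $\chi(u)=\gamma\max(-t,\min(u,t))$, with $\gamma$ chosen so that $\chi(N)$ has variance 1. Since $\gamma\to1$ as $t\to\infty$, we can fix $t$ with $\gamma a'<z$. Put $T_i=\chi(g_i)$, where $g$ is standard normal in $\mathbb R^n$, and write $W=W(g)$. These multipliers satisfy the conditions of Theorem 2(c).

Take $\sigma<1$ so small that

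$$\gamma^2a'^2\le z^2(1-4\sigma\gamma t). \tag{4.2}$$

Set $b=a/\sigma$ and $\beta=\bar\Phi(b)$, and define $b'$ by $\bar\Phi(b')=\beta/6$.

*Transfer from the torus.* Take $(\tilde H,\Theta,\theta)$ from Lemma 6, independent of the $\xi_i$ and the multipliers. If $\mathcal P_H(\theta)<\beta/6$, then one of the following occurs:

- $\mathcal P_{\tilde H}(\Theta)<\beta/3$;
- $\tilde H(\Theta+\sigma W-S)\ne H(\theta+\sigma W-S)$;
- given everything but the multipliers of $W^*$, the probability that $\tilde H(\Theta+\sigma W^*)\ne H(\theta+\sigma W^*)$ exceeds $\beta/6$.

Apply Lemmas 8 and 6 and Markov's inequality, and let $\eta\to0$. For $\theta\sim\pi$ independent of $(\xi,g)$, we obtain

$$P\{\mathcal P_H(\theta)<\beta/6\}\le\beta+\bar\Phi\big(a/\sqrt{1+\sigma^2}\big)+o(1)+C\sqrt J/\beta. \tag{4.3}$$

*Construction of the weights.* Given $(\theta,\xi)$, let $Q$ be the largest number for which

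$$A=\{y\in\mathbb R^n:H(\theta+\sigma W(y))\ge Q\}$$

has normal measure at least $\beta/6$. Neither $Q$ nor $A$ depends on $g$. Put $\theta^*=\theta+\sigma W(g)-S$. Outside the event in (4.3) we have $H(\theta^*)\le Q$.

By (4.1), except with probability $\bar\Phi(a'/\sigma-b')$, there is $y\in A$ with $|y-g|<a'/\sigma$. Let $d_i$ be the numbers $\sigma\{\chi(y_i)-\chi(g_i)\}$, centered at their average. Then

$$\sum d_i=0,\qquad\sum d_i^2\le\gamma^2a'^2,\qquad\max|d_i|\le4\sigma\gamma t<1.$$

So $w_i=(1+d_i)/n$ are probability weights. The inequality $d-\log(1+d)\le d^2/\{2(1-|d|)\}$ and (4.2) give

$$-2\sum\log nw_i\le\frac{\gamma^2a'^2}{1-4\sigma\gamma t}\le z^2.$$

Consider the sample with mean parameter $\theta^*$ and errors $\xi_i$. In the present coordinates its weighted mean is

$$\theta^*+S+n^{-1/2}\sum d_i\xi_i=\theta+\sigma W(y).$$

This point lies in the empirical likelihood region of that sample, and $y\in A$. Hence that sample has $\overline H\ge Q\ge H(\theta^*)$.

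*Conclusion.* Given $(\xi,g)$, the law of $\theta^*$ is a translate of $\pi$. By (3.6), the laws of $(\theta^*,\xi)$ and $(\theta,\xi)$ differ by at most $\sqrt J$ in total variation. The average error probability is therefore at most

$$\bar\Phi\big(a/\sqrt{1+\sigma^2}\big)+\beta+\bar\Phi(a'/\sigma-b')+o(1)+C\sqrt J/\beta.$$

As $\sigma\to0$ we have $\beta\to0$ and $b'-a/\sigma\to0$, so the sum of the first three terms tends to $\bar\Phi(a)$. Choose $a$ close to $z$, then $a'$ and $t$, then $\sigma$, and finally $n_0$ and $J_0$. Every choice depends only on $r$, $K$ and $\varepsilon$. □

## 5. Other examples

The following examples show that the main features of the theorems are needed. The first two use the coordinates of Lemma 6 and an outer bound on the region.

For $d>-1$ and $y<1$,

$$dy\le\{d-\log(1+d)\}+\{-y-\log(1-y)\}.$$

Sum this with $d=nw_i-1$ and $y=\pm z\,v'(\xi_i-\bar\xi)/\sqrt n$, where $v$ is a fixed unit vector. For admissible weights the first terms total at most $z^2/2$. By (1.1) the second total $z^2/2+o_p(1)$. Hence

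$$\sup_{x\in C_{r,n}}|v'(x-\theta-S)|\le z+o_p(1). \tag{5.1}$$

**5.1. Linear functions.** For $H(x)=v'x$, (5.1) and the central limit theorem give $P\{H(\theta)>\overline H\}\ge\bar\Phi(z)-o(1)$. The constant in Theorem 1 is therefore the best possible.

**5.2. Concentrated priors.** Let the data be normal, let $n,p\to\infty$, and let $\theta\sim N(0,(p/J)I)$ for a fixed $J>0$. Take $H(x)=|x|$.

The direction $v=(\theta+S)/|\theta+S|$ is independent of the residuals, so (5.1) applies to it. Since $|x|\ge v'x$, we get $\underline H\ge|\theta+S|-z-o_p(1)$. Also $|\theta|/p\to J^{-1/2}$ in probability, and so

$$|\theta+S|-|\theta|=\frac{2\theta'S+|S|^2}{|\theta+S|+|\theta|}\ \to\ N(\sqrt J/2,\,1)$$

in distribution. The lower limit thus errs with limiting average probability at least $\bar\Phi(z-\sqrt J/2)$, which exceeds $\bar\Phi(z)$. The condition $J\to0$ cannot be relaxed to any fixed positive bound. The example also rules out a version of Theorem 1 that holds at every $\mu$.

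**5.3. Lattice data.** Let $p=1$, $X_i=\mu\pm1$ with equal probabilities, and $H(x)=\cos(2\pi nx)$, with $\pi$ here the usual constant. Then $H(\bar X)$ is constant, while $H(\mu+Z_n)$ has a continuous law. So Theorem 2 needs the jitter in (a) or a condition like that in (b). Theorem 1 needs neither.

**5.4. Vector parameters.** Let $p\ge n$ and let the data have a density, so that $\mu\notin C_{r,n}$ almost surely. Choose a product $D$ of Cantor sets with prior probability above $1-\varepsilon$. There is a continuous injection of $D$ into $\mathbb R$, and it extends to a continuous function $h$ on $\mathbb R^p$.

Put $H=(h,\operatorname{dist}(\cdot,D))$. For $\mu\in D$, the value $H(\mu)$ is taken only at $\mu$. The image $H(C_{r,n})$ therefore has average coverage below $\varepsilon$, whatever $r$ is. Thus Theorem 1 has no analogue for images under continuous maps into $\mathbb R^2$. It does apply to each component, and so gives Bonferroni rectangles for any fixed number of parameters.
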